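# "Whose Friends Should We Ask?": Optimal Polling of Unknown Networks by Iterating the Friendship Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neighborhood expectation polling (NEP) estimates the prevalence of an opinion by asking a few people about their friends. This paper determines, up to a polylogarithmic factor, how accurate any such poll can be when the network is unknown. With $k$ interviews and $Q$ local probes of the graph, the minimax mean squared error (MSE) is of order
$$\frac{\tau^2}{k}+\frac{\rho}{k}+\frac1{\sqrt{kQ}},$$
where $\rho$ is the fractional domination number per node and $\tau^2$ measures systematic differences between individuals. The rate is attained by a poll that is unbiased for every graph and every labeling. Its cost does not depend on the size of the network or on its degrees. The poll is built on an iterated form of the friendship paradox. On every graph, $t$ iterations reduce the variance under independent, identically distributed labels by a factor $\rho^{t/(t+1)}$, and no rule of the same depth has a better exponent.

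**Index Terms:** opinion polling, friendship paradox, social sampling, minimax risk, dominating sets, local computation

## 1 Introduction

How well can a social network be polled by someone who does not know it? Nettasinghe and Krishnamurthy [1] proposed NEP, in which a respondent reports the share of her friends who support a candidate. They used the friendship paradox to reach well-connected respondents without mapping the network. Their estimates can be biased when opinions correlate with degree. Their analysis leaves open how accurate the best poll is, and how much of the network it has to see.

Let $G=(V,E)$ be an undirected graph on $n$ nodes with labels $f(v)\in\{0,1\}$. Every node counts as one of its own friends. Thus $\mathcal N(v)$ is the closed neighborhood, and $d(v)=|\mathcal N(v)|$. The pollster has two operations.

- A **probe** reads the friend list of a node, including the degrees of the friends. The node is either drawn uniformly or chosen among those already seen. No label is revealed.
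- An **interview** gives a node $v$ already seen a list $L\subseteq\mathcal N(v)$. It returns the fraction $q(v,L)$ of $L$ with label 1.

**Problem Definition.** Estimate $\bar f=\frac1n\sum_v f(v)$ from $k$ interviews in each of the following cases.

- *Limited depth:* the chance that a node is interviewed depends only on its surroundings up to a given depth.
- *Limited crawl:* the depth is unrestricted, but only $Q$ probes are available.

### 1.1 Context

**Why count probes separately?** On many platforms links are visible and opinions are not. A probe is then cheaper than an interview, but a complete crawl is still out of reach.

**Which property of the graph matters?** Let $X$ be a uniform node. For a function $z$ on $V$, write $\bar z=\mathbb E\{z(X)\}$ and $(Az)(v)=\sum_{u\in\mathcal N(v)}z(u)$. The *domination density* is
$$\rho(G)=\min\{\bar z:\ z\ge0,\ Az\ge1\}. \tag{1}$$
For example, if 1% of the population together know everybody, then $\rho(G)\le0.01$. The difficulty is that these people need not have unusual degrees.

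**Which labels are allowed?** Labels may be fixed or random. Put $\theta(v)=\mathbb E\{f(v)\}$ and $\tau^2=\operatorname{Var}\{\theta(X)\}$. Let $\kappa$ be the largest eigenvalue of the covariance matrix of $f$. Independent labels have $\kappa\le1/4$, and independent, identically distributed (iid) labels also have $\tau=0$. Fixed labels have $\kappa=0$ and $\tau^2=\bar f(1-\bar f)$.

**Remark 1.** The list $L=\mathcal N(v)$ gives the NEP question, and $L=\{v\}$ gives classical intent polling. A respondent never needs to know anything about the network beyond her friends' labels. The lower bounds below hold even if she discloses each of those labels.

### 1.2 Main Results and Organization

- **Limited crawl (Theorem 8).** For independent labels, the minimax MSE is $\tau^2/k+\rho/k+1/\sqrt{kQ}$, up to a polylogarithmic factor in the last two terms. This holds once $\tau^2\ge1/\sqrt{kQ}$, under mild conditions on the budgets. Making one interview worth $D$ direct answers therefore costs about $D^2$ probes, for any $D$ up to $1/(\rho+\tau^2)$.
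- **No bias (Theorem 5).** The poll attaining this rate is unbiased for every labeling. Its MSE is always within a constant factor of that of intent polling.
- **Limited depth (Theorems 2 and 6).** One step of the friendship paradox, mixed with uniform sampling, gives at least the square root of the best variance reduction available on a known graph. With $t$ steps the exponent rises to $1-O(1/t)$ on every graph. In terms of $\rho$, the optimal exponent is exactly $t/(t+1)$.

**Organization:** Sec. 2 develops the iterated friendship paradox. Sec. 3 gives the algorithms for a limited crawl, and Sec. 4 analyzes them. Sec. 5 proves the lower bounds, and Sec. 6 discusses the results.

**Notation:** Products and powers of functions on $V$ are pointwise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. In Secs. 2–4, $\rho=\rho(G)$.

### 1.3 Related work

The friendship paradox is due to Feld [2]; see [3] for a recent survey. Unbiased estimation from reports about acquaintances goes back to multiplicity sampling [4]. Dasgupta, Kumar and Sivakumar [5] gave unbiased "social sampling" estimates with variance bounds, using the degrees and sampling probabilities of a respondent's neighbors. The network scale-up literature studies degree bias [6] and error bounds under uniform sampling [7]. Local exploration has been studied for uniform sampling and averaging [8] and for finding dominating sets [9]. To our knowledge, no earlier work determines the trade-off between interviews and probes.

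Several ingredients have precedents. Iteration (3) below is the multiplicative update of Blahut [10] and Cover [11]. Lower bounds from indistinguishable neighborhoods follow Kuhn, Moscibroda and Wattenhofer [12].

The doubling schedule of Algorithm 1 is standard in parallel and local set cover [13], [14]. The local algorithms of [13], [14] cover every element, with a number of probes quasi-polynomial in the maximum degree. Algorithm 1 solves a partial covering problem with a number of probes linear in the target coverage. Its sampled recursive tests, early stopping, and use of polylogarithmic slack to save work adapt ideas developed for matchings in [15], [16].

## 2 What is the Iterated Friendship Paradox?

A *design* is a function $x\ge0$ with $\bar x=1$. It selects respondent $v$ with probability $x(v)/n$. Its *coverage* is $c=Ax$. Define
$$\Phi(x)=\mathbb E\{1/c(X)\},\qquad \Phi^*=\min_x\Phi(x). \tag{2}$$

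If $c>0$, the estimate $p+\sum_{u\in\mathcal N(v)}(f(u)-p)/c(u)$ is unbiased for every labeling. For iid Bernoulli$(p)$ labels, the average of $k$ such estimates has MSE at most $p(1-p)\Phi(x)/k$. So $\Phi$ measures variance relative to intent polling.

Conversely, consider a non-adaptive sample that observes label $u$ with probability $\pi_u$. The Godambe–Joshi bound [17] states that any estimate unbiased for all labelings has MSE at least $p(1-p)n^{-2}\sum_u(\pi_u^{-1}-1)$ under these iid labels. With $k$ respondents, $\pi_u\le kc(u)/n$ for some design, so this is at least $p(1-p)(\Phi^*/k-1/n)$. Hence $\Phi^*$ is the benchmark for a pollster who knows the graph.

The two parameters satisfy $\rho^2\le\Phi^*\le\rho$. For the upper bound, normalize an optimal $z$ in (1). For the lower bound, linear programming duality gives $y\ge0$ with $Ay\le1$ and $\bar y=\rho$. Then $y\le1$ and $\overline{yc}\le1$, so $\rho^2\le\overline{y^2c}\,\Phi(x)\le\Phi(x)$.

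Now fix weights $\mu>0$ with $\bar\mu=1$, and define
$$x_0=1,\qquad c_i=Ax_i,\qquad x_{i+1}=x_i\,A(\mu/c_i). \tag{3}$$
Each $x_{i+1}$ is a design. To sample from it, draw a node with probability $\mu/n$ and let it nominate a friend with probability proportional to $x_i$. For $\mu=1$, the design $x_1$ selects a random friend of a random node, as in Algorithm 2 of [1].

**Lemma 1.** Let $t\ge1$, let $x$ be the average of $x_0,\dots,x_t$, and let $c=Ax$. For every $z\ge0$,
$$\overline{\mu\,c^{-1-1/t}\,Az}\le\bar z. \tag{4}$$

*Proof.* For $u\in\mathcal N(v)$, the AM–GM inequality gives
$$c(u)^{t+1}\ge\prod_{i\le t}c_i(u)\ge x_t(v)\prod_{i<t}c_i(u).$$
By Hölder's inequality and (3),
$$\sum_{u\in\mathcal N(v)}\frac{\mu(u)}{c(u)^{1+1/t}}\le x_t(v)^{-1/t}\prod_{i<t}\Big(\frac{x_{i+1}(v)}{x_i(v)}\Big)^{1/t}=1.$$
Multiply by $z(v)$ and average over $v$. ∎

**Theorem 2.** On every graph:

(a) With $\mu=1$, the design of Lemma 1 has $\Phi(x)\le\rho^{t/(t+1)}$. For $t=1$ it has $\Phi(x)\le\sqrt{\Phi^*}$.

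(b) Restarting (3) with updated weights, for at most $t$ iterations in total, gives a design with $\Phi(x)\le(\Phi^*)^{1-18/t}$.

*Proof.* (a) An optimal $z$ in (1) turns (4) into $\overline{c^{-1-1/t}}\le\rho$, and Jensen's inequality gives the first claim. For general $\mu$, put $y=(\mu c^{-1-1/t})^{1/2}$ and let $z$ be an optimal design. By Cauchy–Schwarz and (4),
$$\bar y^{\,2}\le\overline{y^2Az}\;\Phi(z)\le\Phi^*. \tag{5}$$
The case $\mu=1$, $t=1$ is the second claim.

(b) Stage $j$ runs $t_j=\lceil2^{(j-1)/2}\rceil$ iterations with weights $\mu_j$, and produces $x^{(j)}$, $c^{(j)}$ and $y_j$ as above. Take $\mu_1=1$ and $\mu_{j+1}=y_j/\bar y_j$. By (5),
$$(c^{(j)})^{-1-1/t_j}\le\Phi^*\mu_{j+1}^2/\mu_j.$$
Run the largest number $S$ of stages that fits in $t$ iterations. Then $t<7\cdot2^{S/2}$.

Put $\eta=\sum_{j\le S}2^{j-1}/t_j$, so that $1\le\eta\le2.5\cdot2^{S/2}$, and put $\Lambda=2^S-1+\eta$. Mix the designs $x^{(j)}$ in proportions $2^{j-1}(1+1/t_j)/\Lambda$. By weighted AM–GM and telescoping, the mixture satisfies
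$$1/c\le\big((\Phi^*)^{2^S-1}\mu_{S+1}^{2^S}\big)^{1/\Lambda}.$$
Since $\Lambda\ge2^S$, Jensen's inequality gives $\Phi(x)\le(\Phi^*)^{1-\eta/\Lambda}$. Finally, $\eta/\Lambda\le18/t$ and $\Phi^*\le1$. ∎

Thus nominations can replace knowledge of the graph. However, evaluating $x_t$ at one node may involve its whole ball of radius $2t-1$, which can be most of the network. The next section removes this cost.

## 3 NEP Algorithms for a Limited Crawl

The pollster chooses a target gain $g\ge1$ that is a power of two. Put
$$J=1+\log_2g,\qquad\lambda=6J,\qquad h=\lceil\log_2(8\lambda J^2)\rceil,\qquad\sigma=\lambda J2^h=O(J^5).$$
The *scales* are $\ell=1,2,4,\dots,g$.

### 3.1 Finding Reporters with a Delayed Sieve

Algorithm 1 is a thresholded and sampled analogue of (3). The set $B_i$ holds the candidates whose weight has been doubled $i$ times. The set $U_i$ holds the nodes that still lack coverage and continue to nominate. A *sample at rate $p$* keeps each element independently with probability $p$. All samples are independent.

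> **Algorithm 1: Delayed Sieve at Scale $\ell=2^j$**
>
> Put $r_i=\ell/2^i$, $B_0=V$ and $U_0=\{u:d(u)<\ell\}$. For $i=1,\dots,j$:
>
> 1. If $i<h$, put $B_i=V$. Otherwise each $v\in B_{i-1}$ draws a sample $S$ of $\mathcal N(v)$ at rate $1/\ell$. It enters $B_i$ if and only if $|S\cap U_a|\ge2^{i-h-a}$ for some $0\le a\le i-h$.
> 2. Each $u\in U_{i-1}$ draws a sample $S$ of $\mathcal N(u)$ at rate $1/r_i$. It enters $U_i$ if and only if $|S\cap B_a|<\lambda2^{i-a}$ for all $0\le a\le i$.
>
> The *level* of $u$ is the least $i\le j$ with $|\mathcal N(u)\cap B_i|\ge r_i$. The node is *served* if its level $i$ exists and either $i=0$ or $u\in U_{i-1}$. The *reporters* of a served node are a uniformly random $r_i$-subset of $\mathcal N(u)\cap B_i$.

The sieve is never run on the whole graph. Its random choices are generated when needed and then stored. Step 1 consults only nominations that are at least $h$ steps old, and this delay keeps the recursion cheap.

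### 3.2 Polling the Reporters

Use one sieve for each scale. Let $\ell(u)$ be the largest scale at which $u$ is served; every node is served at scale 1. The *clients* $C(v,\ell,i)$ are the nodes $u$ with $\ell(u)=\ell$ that, at this scale, have level $i$ and have $v$ as a reporter. Put
$$s_\ell=\max\{1,\lfloor\ell/(J^2\sigma)\rfloor\}.$$

> **Algorithm 2: NEP with Sieved Nominations**
>
> **Input:** $g$ and an integer $m\ge1$. **Output:** an estimate $T$ of $\bar f$.
>
> A *round* with budget $m'$ and center $p$ makes $m's_\ell$ independent trials at each scale $\ell$. A trial is as follows.
>
> 1. Draw a uniform node $X$. End the trial if $\ell(X)\ne\ell$. Otherwise let $i$ be the level of $X$, and let $X$ nominate a uniformly random reporter $v$.
> 2. Put $s=\min\{|C(v,\ell,i)|,s_\ell\}$. Let $L$ be the first $s$ clients in a fixed cyclic order of $\mathcal N(v)$, starting with $X$.
> 3. With probability $1/s$, interview $v$ and record $s\,(q(v,L)-p)/(m's_\ell)$.
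>
> The round returns $p$ plus the sum of the recorded values.
>
> Start with $p$ equal to the label of a uniform node. Run $J$ rounds with budget 4, each time replacing $p$ by the returned value. Output the value $T$ of a last round with budget $m$.

The algorithm needs neither $n$ nor $\rho$. Its choice of respondents and lists does not depend on the labels.

## 4 Statistical Analysis of Algorithm 1 and Algorithm 2

Lemma 3 bounds the cost of evaluating the sieve. Lemma 4 shows that few candidates serve most nodes. Theorem 5 then gives the bias, MSE and cost of the poll.

### 4.1 Cost and Coverage of the Sieve

**Lemma 3.** Given that $u\in U_{i-1}$, membership in $U_i$ can be decided with at most $2^i$ probes. At most $4\ell$ probes decide whether a node is served at scale $\ell$ and, if so, find its level and reporters.

*Proof.* Let $\alpha_i$ be the worst-case cost of the first task. Let $\beta_i$ be the worst-case cost of deciding $v\in B_i$ given $v\in B_{i-1}$. Then $\beta_i=0$ for $i<h$.

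In both tests, filter the sample for $a=0,1,2,\dots$ in turn, and stop as soon as a threshold is reached. The filter for $a=0$ is free, because a friend list shows degrees. Filter $a$ is applied only when the number of survivors is below the threshold for $a-1$. Hence
$$\beta_i\le1+\sum_{a=1}^{i-h}2^{i-h-a+1}\alpha_a\quad(i\ge h),\qquad \alpha_i\le1+\sum_{a=1}^{i}\lambda2^{i-a+1}\beta_a.$$
By induction, $\beta_i\le2J2^{i-h}$ and
$$\alpha_i\le1+4\lambda J^22^{i-h}\le1+2^{i-1}\le2^i.$$

To find the level of $u$, filter all of $\mathcal N(u)$ through $B_1,B_2,\dots$, stopping when the level is reached. Fewer than $r_{i-1}$ friends are tested for $B_i$. Including the tests of $u$ itself, the cost is at most
$$1+\sum_{i=1}^j(r_{i-1}\beta_i+\alpha_i)\le1+\ell+2\ell\le4\ell.\qquad∎$$

Summing over scales, $8g$ probes determine $\ell(u)$ together with the level and reporters of $u$.

Let $e(U,B)$ count the pairs $(u,v)$ with $u\in U$ and $v\in B\cap\mathcal N(u)$.

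**Lemma 4.** At scale $\ell=2^j$, for $0\le i\le j$,
$$\mathbb E\{e(U_i,B_i)\}\le\lambda r_in,\qquad\mathbb E\{|B_i|\}\le\sigma n2^{-i}. \tag{6}$$
The expected fraction of nodes that are not served is at most $J\ell\rho+1/g$.

*Proof.* The first bound is immediate for $i=0$. For $i\ge1$, condition on everything before Step 2. Let $u$ have $y$ friends in $B_i$, and put $p=1/r_i$. With $W\sim\mathrm{Bin}(y+1,p)$,
$$yp\,\mathbb P\{u\in U_i\}\le(y+1)p\,\mathbb P\{\mathrm{Bin}(y,p)\le\lambda-1\}=\mathbb E\{W\mathbf 1_{W\le\lambda}\}\le\lambda.$$
Summing over $u$ gives the first bound.

The second bound is trivial for $i<h$. For $i\ge h$, Markov's inequality and $B_{i-1}\subseteq B_a$ give
$$\mathbb E\{|B_i|\}\le\sum_{a=0}^{i-h}\frac{\mathbb E\{e(U_a,B_a)\}}{\ell\,2^{i-h-a}}\le J\lambda n2^{h-i}.$$

For the last claim, call $u$ *unlucky* if, for some $i$, it lies in $U_{i-1}\setminus U_i$ although $|\mathcal N(u)\cap B_a|<r_a$ for all $a\le i$. The latter condition is determined before $u$ draws its sample. Under it, $|S\cap B_a|$ is binomial with mean below $2^{i-a}$. The Chernoff bound $\mathbb P\{W\ge w\}\le2^{-w}$ for $w\ge6\,\mathbb E\{W\}$ shows that $u$ is unlucky with probability at most $J^22^{-\lambda}\le1/g$.

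An unserved node lies in $U_0$. If it has a level $i$, it left the sets $U_a$ before step $i$, so it is unlucky. If it has no level and is not unlucky, it belongs to
$$Z=\{u\in U_j:\ \mathcal N(u)\cap B_j=\emptyset\}.$$

Suppose $v$ has a friend in $Z$. Then $v\in B_{i-1}\setminus B_i$ for some $i\ge h$, and its sample at that step missed $U_{i-h}\supseteq Z$. If $v$ has $y$ friends in $U_{i-h}$, the conditional probability of such a miss is at most $e^{-y/\ell}$. Summing over $i$,
$$\mathbb E\{|\mathcal N(v)\cap Z|\}\le J\max_y ye^{-y/\ell}\le J\ell.$$
For an optimal $z$ in (1), $|Z|\le\sum_vz(v)|\mathcal N(v)\cap Z|$. Therefore $\mathbb E\{|Z|\}\le J\ell\rho n$. ∎

### 4.2 Bias, MSE and Cost of the Poll

**Theorem 5.** On every graph, Algorithm 2 has the following properties.

(a) $\mathbb E\{T\}=\bar f$ for every fixed labeling.

(b) For every joint distribution of the labels,
$$\mathbb E\{(T-\bar f)^2\}\le\frac{9\,(\tau+2\sqrt{\kappa\Gamma})^2}{m},$$
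where $\Gamma=2J^2\sigma(2J^2\rho+3/g)=O\big(J^9(\rho+1/g)\big)$.

(c) In expectation it uses at most $2m+8J+1$ interviews and $O((m+J)g^2)$ probes.

*Proof.* **Bias.** Condition on the sieves. Let $\nu_\ell$ be the fraction of nodes with $\ell(u)=\ell$. Let $L_\ell$ be the list used in one trial at scale $\ell$, taken to be empty if there is no interview.

Take $u$ with $\ell(u)=\ell$ and level $i$, and one of its $r_i$ reporters $v$. Exactly $s$ starting clients put $u$ on the list of $v$. Each is drawn and nominates $v$ with probability $1/(nr_i)$, and the interview then has probability $1/s$. Summing over reporters,
$$\mathbb P\{u\in L_\ell\}=1/n. \tag{7}$$

A round returns $p+\langle w,f-p\rangle$, where $w(u)$ is the number of interview lists containing $u$, divided by $m's_{\ell(u)}$. By (7), $\delta=w-1/n$ has mean zero. The error of the round is $\langle\delta,f-p\rangle$. Given the sieves, $\delta$ is independent of $(f,p)$. This proves (a).

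**MSE.** For a fixed function $\varphi$, independence of the trials gives, conditionally on the sieves,
$$\mathbb E\{\langle\delta,\varphi\rangle^2\}\le\sum_\ell\frac{\mathbb E\{(\sum_{u\in L_\ell}\varphi(u))^2\}}{m's_\ell}\le\frac{\overline{\varphi^2}}{m'}. \tag{8}$$
The second step uses Cauchy–Schwarz, $|L_\ell|\le s_\ell$ and (7).

For $\xi=f-\theta$ and any fixed list $L$, we have $\mathbb E\{(\sum_{u\in L}\xi(u))^2\}\le\kappa|L|$. By (7), $|L_\ell|$ has conditional mean $\nu_\ell$. A node with $\ell(u)=\ell<g$ is not served at scale $2\ell$, so Lemma 4 gives $\mathbb E\{\nu_\ell\}\le2J\ell\rho+1/g$. Also $\nu_g\le1$ and $s_\ell\ge\ell/(2J^2\sigma)$. The first inequality in (8) now yields
$$\mathbb E\{\langle\delta,\xi\rangle^2\}\le\frac{\kappa}{m'}\sum_\ell\frac{\mathbb E\{\nu_\ell\}}{s_\ell}\le\frac{\kappa\Gamma}{m'}. \tag{9}$$

Write
$$f-p=\xi+(\theta-\bar\theta)+(\bar\theta-\bar f)+(\bar f-p).$$
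Since $1/n\le\rho\le\Gamma$, we have $\mathbb E\{(\bar\theta-\bar f)^2\}\le\kappa/n\le\kappa\Gamma$. Put $\psi=\tau+2\sqrt{\kappa\Gamma}$. By (8), (9) and the triangle inequality, a round turns a center with root-MSE $\epsilon$ into an estimate with root-MSE at most $(\psi+\epsilon)/\sqrt{m'}$.

The first center has root-MSE at most $\tau+\sqrt\kappa$. After $J$ rounds with budget 4, the root-MSE is at most $\psi+2^{-J}(\tau+\sqrt\kappa)\le2\psi$. The last round gives (b).

**Interviews.** Given the sieves, a trial at scale $\ell$ leads to an interview with probability
$$\sum_i\ \sum_{v:\,C(v,\ell,i)\ne\emptyset}\frac{\max\{1,|C(v,\ell,i)|/s_\ell\}}{nr_i}\le\frac{\nu_\ell}{s_\ell}+\mathbf 1_{s_\ell>1}\sum_i\frac{|B_i|}{nr_i}.$$
By (6), the last sum has mean at most $J\sigma/\ell$. When $s_\ell>1$, this is at most $1/(Js_\ell)$. Multiplying by $m's_\ell$ and summing over the $J$ scales gives at most $2m'$ interviews per round.

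**Probes.** Step 1 of a trial, including reading the list of $v$, costs $O(g)$ probes. To decide whether a friend $u$ of $v$ is a client, first apply the following screen. Only if $u$ passes, spend the $8g$ probes that settle the question.

- For $i=0$, check that $d(u)\ge\ell$ and that $v$ is a reporter of $u$ at scale $\ell$. This needs no probe: a uniform $\ell$-subset of $\mathcal N(u)$ can be generated one membership at a time from $d(u)$ alone. At most $r_0n$ pairs $(u,v)$ pass.
- For $i\ge1$, test membership in $U_0,\dots,U_{i-1}$ in turn.

Let $F(v)$ be the resulting upper bound on the cost of testing every friend of $v$. For $i\ge1$, Lemma 3 gives
$$\sum_{v\in B_i}F(v)\le\sum_{a=1}^{i-1}2^ae(U_{a-1},B_{a-1})+8g\,e(U_{i-1},B_{i-1}).$$
By (6), the mean is at most $2J\lambda\ell n+16\lambda gr_in$. So for every $i\ge0$,
$$\mathbb E\Big\{\sum_{v\in B_i}F(v)\Big\}=O(J^2gr_in). \tag{10}$$

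Carry out Steps 2 and 3 together. Draw $\zeta$ uniformly from $(0,1)$, and hold the interview exactly when $s\le1/\zeta$. Put $y=\min\{s_\ell,\lfloor1/\zeta\rfloor+1\}$. Scan $\mathcal N(v)$ from $X$ until $y$ clients are found or every friend has been tested. The scan either determines $s$ and $L$ or shows that $s>1/\zeta$.

Each friend of $v$ is reached from at most $y$ starting clients, and $\mathbb E\{y\}\le2+\ln g\le2J$. By (10), the expected cost of the scan is at most
$$2J\sum_i\frac{\mathbb E\{\sum_{v\in B_i}F(v)\}}{nr_i}=O(J^4g).$$
A round has at most $m'(J+2g/(J^2\sigma))$ trials. Since $J^4\le J^2\sigma$ and $J^5=O(g)$, it costs $O(m'g^2)$ probes. Summing over rounds gives (c). ∎

For fixed labels, (b) reads $\mathrm{MSE}\le9\bar f(1-\bar f)/m$. The gain for random labels therefore costs at most a constant factor on any labeling. The gain also persists under any dependence between labels that keeps $\kappa$ bounded.

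## 5 Lower Bounds

In the two constructions below, *neighbors* and their numbers exclude the node itself.

### 5.1 Limited Depth

Color each node by its degree in round 0. In each later round, recolor it by its own color and the multiset of its neighbors' colors. A design has *depth $r$* if it is constant on the color classes of round $r$. Such a design may depend arbitrarily on global properties of the graph. The designs of Theorem 2 have depth $2t-1$.

**Theorem 6.** For every $t\ge1$ there are graphs with arbitrarily small $\rho=\rho(G)$ on which every design of depth $2t$ has $\Phi(x)=\Omega(t^{-3}\rho^{t/(t+1)})$.

*Proof.* Take an integer $b\ge8t$ and put $M=b^{t+1}$. Define $R_{t+1}=1$, $R_t=b$, and recursively
$$a_l=R_{l+1}-R_{l+2}\quad(0\le l<t),\qquad R_l=(b-t+l)\,a_l\quad(1\le l<t).$$
By induction, $2R_{l+1}\le R_l\le b^{t+1-l}$. The graph has classes $P_1,\dots,P_{t+1}$ and $H_0$, each of size $N$, and further classes $H_1,\dots,H_{t+1}$.

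- A node of $P_j$ has $R_j$ neighbors in $H_j$, and $a_l$ neighbors in $H_l$ for each $0\le l\le j-2$. The total is $R_1$.
- For $1\le l\le t$, a node of $H_l$ has $(b-t+l)b^t$ neighbors in $P_l$, and $b^t$ in each of $P_{l+2},\dots,P_{t+1}$. The total is $M$.
- A node of $H_{t+1}$ has $M$ neighbors in $P_{t+1}$.
- A node of $H_0$ has $a_0$ neighbors in each of $P_2,\dots,P_{t+1}$. The class $H_0$ is split into cliques that bring the total to $M$. These cliques have at least $M/2$ nodes.

The edge counts agree when $|H_l|=Na_l/b^t$ for $1\le l<t$, $|H_t|=N/b^t$ and $|H_{t+1}|=N/M$. So the graph exists for large, suitably divisible $N$, and $(t+2)N\le n\le(2t+3)N$.

Put $z=1/R_l$ on $H_l$ for $l\ge1$, $z=2/M$ on $H_0$, and $z=1/M$ elsewhere. This is feasible in (1) and gives $\rho\le3/M$.

Colors are always constant on each class. We claim that, for $s\le t$, in round $2s$ the classes $P_j$ with $j>s$ share a color, and so do the classes $H_l$ with $l\ge s$. This holds for $s=0$. The induction uses two facts, valid for every $s$:

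1. A node of $H_l$ with $l>s$ has all its neighbors in the classes $P_j$ with $j>s$.
2. A node of $P_j$ with $j>s$ has $a_l$ neighbors in $H_l$ for each $l<s$, and all others in the classes $H_l$ with $l\ge s$.

Suppose the claim holds for $s$. By these facts, in round $2s+1$ the $H_l$ with $l>s$ share a color, and so do the $P_j$ with $j>s$. Fact 1 for $s$ and fact 2 for $s+1$ then give the claim for $s+1$.

A design of depth $2t$ therefore takes the same value on $H_{t+1}$ as on $H_t$. Its value on any class is at most $n$ divided by the class size. Consider a node of $P_{t+1}$. It receives coverage at most $b^tn/N$ from each of the following: itself, $H_0,\dots,H_{t-1}$, and $H_{t+1}$. Thus
$$\Phi(x)\ge\frac{(N/n)^2}{(t+2)\,b^t}=\Omega(t^{-3}\rho^{t/(t+1)}).\qquad∎$$

So the exponent in Theorem 2(a) is exact. Since $\Phi^*\le\rho$, a loss of order $1/t$ in Theorem 2(b) is also unavoidable.

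### 5.2 Limited Crawl

Consider all polls that use at most $k$ interviews and $Q$ probes in expectation on every input. They may be adaptive, nonlinear and biased. Let $\mathcal R(k,Q,\rho,\tau)$ be the infimum, over these polls, of the worst-case MSE. The worst case is over graphs of any size with $\rho(G)\le\rho$ and independent labels with $\operatorname{Var}\{\theta(X)\}\le\tau^2$.

**Theorem 7.** If $Q\ge k\ge1$, $0<\rho\le1$ and $(kQ)^{-1/2}\le\tau^2\le1/4$, then
$$\mathcal R(k,Q,\rho,\tau)=\Omega\Big(\frac{\tau^2}{k}+\frac\rho k+\frac1{\sqrt{kQ}}\Big).$$
This holds even if an interview reveals the respondent's friend list and every label on it.

*Proof.* **Reduction to testing.** Take two distributions $\Pi_0,\Pi_1$ on admissible instances, with $n\to\infty$, under which $\bar f$ concentrates at values $\Delta$ apart. Suppose a poll has MSE at most $\Delta^2/200$.

By Markov's inequality, it exceeds $40k$ interviews or $40Q$ probes with probability at most $1/20$. It errs by $\Delta/3$ or more with probability at most $1/20$. Stopped at these limits, it therefore has transcripts at total variation distance at least $4/5-o(1)$ under the two distributions.

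By Pinsker's inequality, $\mathcal R\ge\Delta^2/200$ follows if, for every such stopped poll, the transcript laws are within $o(1)$ in total variation of laws with Kullback–Leibler divergence at most $1/2$.

**The term $\rho/k$.** Take disjoint cliques of size $\lceil1/\rho\rceil$, with iid labels of mean $1/2$ or $1/2+\Delta$. The poll sees $O(k/\rho)$ labels, so the divergence is $O(\Delta^2k/\rho)$. Choose $\Delta^2$ to be a small multiple of $\rho/k$.

**The term $\tau^2/k$.** On the same graph, give each clique an independent sign, and set $\theta=1/2\pm\tau$ accordingly. The sign is positive with probability $1/2$ under $\Pi_0$ and $1/2+\epsilon$ under $\Pi_1$. Even if each interview reveals its clique's sign, the divergence is $O(k\epsilon^2)$. Here $\Delta=2\tau\epsilon$. Choose $\epsilon^2$ to be a small multiple of $1/k$.

**The term $(kQ)^{-1/2}$: the instances.** Put $d=7+\lceil\sqrt{Q/k}\rceil$ and fix a large integer $M$. Let $N\to\infty$ through suitably divisible values. There are three kinds of nodes.

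- There are $N$ *voters* of each type $j\in\{1,2\}$. A voter of type $j$ has $j$ half-edges toward hubs and $d-j$ toward decoys.
- There are $3N/M$ *hubs*, each with $M$ half-edges toward voters.
- There are $(2d-3)N/d$ *decoys*, each with $d$ half-edges toward voters. They are split into cliques of size $M-d+1$.

Match the half-edges uniformly, merge parallel edges, and name the nodes by a random permutation. Friend lists are sorted by name. Apart from merged edges, hubs and decoys have the same degree. The hubs and one node of each clique form a dominating set, so $\rho(G)\le\rho$ when $M$ is large. Also $n\le5N$.

Under $\Pi_0$, all labels are fair coins. Under $\Pi_1$, voters of type 1 have mean $1/2+2\epsilon$, voters of type 2 have mean $1/2-\epsilon$, and all other labels remain fair. Take $\epsilon\le1/16$. Then $\Delta\ge\epsilon/5$ and $\operatorname{Var}\{\theta(X)\}\le4\epsilon^2$.

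**The term $(kQ)^{-1/2}$: the divergence.** The stopped poll sees a number of nodes that is bounded as $N\to\infty$. Pair the half-edges as they are examined. Up to $o(1)$ in total variation, the following hold:

- every new half-edge and every uniform draw leads to a new node, in a new clique if it is a decoy;
- the types of new voters are independent;
- a voter reached from a hub has type $j$ with probability $j/3$.

We bound the divergence in this limiting process.

Call a voter *hidden* if it is first seen on a hub's list. Give the pollster extra information at first sight: the label of each hidden voter and the type of each other voter. The label of a hidden voter is a fair coin under both distributions, because
$$\tfrac13(2\epsilon)+\tfrac23(-\epsilon)=0.$$
Given this label, the voter has type 2 with probability $\pi=2/3$ under $\Pi_0$, and $\pi=\frac23(1\pm2\epsilon)$ under $\Pi_1$. Only two kinds of observation have different conditional laws under $\Pi_0$ and $\Pi_1$.

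1. *The label of a voter that is not hidden.* Each contributes divergence $O(\epsilon^2)$. An interview reveals at most $d$ such labels. Indeed, a decoy has $d$ voter neighbors, a voter is adjacent to no other voter, and a hub has at most one neighbor that is not hidden.

2. *Whether one of the $d-1$ further neighbors of a hidden voter is a hub.* This is learned when that neighbor is first probed or interviewed. Once a second hub is found, the rest are decoys under both distributions. Before that, with $y\le d-2$ decoys found, the next neighbor is a hub with probability
$$\frac{\pi}{d-1-\pi y}.$$
For $\pi\in[7/12,3/4]$, this lies in $[1/(2d),1/2]$, and its derivative in $\pi$ is at most $16/(d-1)$. The two probabilities thus differ by $O(\epsilon/d)$, and the divergence is $O(\epsilon^2/d)$.

By the chain rule, the total divergence is
$$O\Big(\epsilon^2\Big(kd+\frac{k+Q}{d}\Big)\Big)=O\big(\epsilon^2\sqrt{kQ}\big).$$
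Choose $\epsilon^2$ to be a small multiple of $(kQ)^{-1/2}$. Then $4\epsilon^2\le\tau^2$, so the instances are admissible. ∎

**Theorem 8.** Put $D=\min\{1/\rho,\sqrt{Q/k}\}$. There is an absolute constant $K$ such that, whenever $0<\rho\le1$, $Q\ge Kk$, $k\ge K\log(2D)$ and $(kQ)^{-1/2}\le\tau^2\le1/4$,
$$\frac1{Kk}\Big(\tau^2+\frac1D\Big)\le\mathcal R(k,Q,\rho,\tau)\le\frac Kk\Big(\tau^2+\frac{\log^9(2D)}{D}\Big).$$

*Proof.* The lower bound is Theorem 7. For the upper bound, let $K_0$ be the constant in the probe bound of Theorem 5(c). Run Algorithm 2 with $m=\lfloor k/4\rfloor$ and with $g$ the largest power of two not exceeding $\max\{1,D/\sqrt{K_0}\}$.

For large $K$, it uses in expectation at most $k$ interviews and at most $K_0kg^2\le Q$ probes. Since $\rho+1/g=O(1/D)$ and $\kappa\le1/4$, Theorem 5(b) gives the bound. ∎

## 6 Discussion

**Nominations versus longer walks:** In [1], the length of a random walk is proposed as the parameter that trades bias against variance. No length beats the exponent $1/2$ in the worst case.

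To see this, take a $d$-regular graph and attach each node to one hub, with $d^2$ nodes per hub. Then $\rho\le d^{-2}$. A simple random walk from a uniform start is at a hub with probability at most $1/d$ at every step. Its design therefore has $\bar c\le2d+3$, and $\Phi\ge1/(2d+3)$ by Jensen's inequality.

**Why the crawl is quadratic:** An interview worth $D$ direct answers must concern about $D$ people. Each must be weighted according to how many other likely respondents know her. In the instance of Theorem 7, learning this takes about $D$ probes per person. Algorithm 2 shows that, up to logarithms, no graph with $\rho\le1/D$ is harder.

**What is not settled:** The factor $\log^9(2D)$ has not been optimized, and Algorithm 2 is not tuned for small $D$. Theorem 8 is a worst-case statement over graphs of given domination density. The comparison with each graph's own optimum $\Phi^*$ is proved only in terms of depth. The algorithm also relies on uniform node samples and on friend lists that show degrees.

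## 7 Conclusion

The minimax error of polling an unknown network has three parts: heterogeneity of opinion, $\tau^2/k$; limited reach of the respondents, $\rho/k$; and ignorance of the graph, $1/\sqrt{kQ}$. Each is unavoidable, and one unbiased poll attains their sum up to a polylogarithmic factor. The friendship paradox is the first step of the iteration behind this poll, and for every depth that iteration achieves the best possible exponent in $\rho$.
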